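# Arbitrarily Tight Bounds on the Bayes Error from Logarithmically Many Jensen–Shannon Divergences

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lin's bounds on the Bayes probability of error use one Jensen–Shannon divergence, whose weights are the prior probabilities. The gap between the bounds is closed here by using several weight vectors, fixed in advance. For $n$ classes, any prior, and $0<\varepsilon<1$, an affine combination of $\exp(O(\varepsilon^{-1/2}\ln(2/\varepsilon)))\ln n$ divergences gives the error within a factor $1\pm\varepsilon$ for all class distributions. For equal priors, two converses hold. With $o(\ln n)$ divergences, the best possible upper and lower bounds differ by $1-o(1)$ in the worst case. If $\varepsilon$ is small and $n\ge1/\varepsilon$, a difference below $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-1/2}))$ divergences. For two classes and any fixed prior, the optimal relative error with $k$ divergences is asymptotic to $\beta/k$, where $\beta=0.2801\ldots$ is Bernstein's constant.

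*Index Terms*—Jensen–Shannon divergence, equivocation, probability of error bounds, polynomial approximation, output codes.

## I. Introduction

Lin [14] bounded the Bayes probability of error from above and below by the generalized Jensen–Shannon divergence, building on the inequality of Hellman and Raviv [11]. The best bounds of this kind are known. They are Fano's inequality and the reverse inequality of Kovalevsky [13]; see Feder and Merhav [8] and, for a prescribed prior, Ho and Verdú [12]. Even these bounds are far apart. Their ratio is unbounded for two classes, and their largest difference tends to one as the number of equally likely classes grows.

Further progress therefore requires more information than one divergence supplies. Earlier work obtains it from other functionals of the distributions. Examples are the nearest neighbor error [4], the trigonometric bound of Hashlamoun *et al.* [10], the arbitrarily tight two-class bounds of Avi-Itzhak and Diep [1], pairwise variational distances [18], and generalized Henze–Penrose integrals [21]. Reid and Williamson [20] studied the opposite problem for two classes, bounding a divergence by Bayes errors at several priors.

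In this correspondence, we keep the Jensen–Shannon divergence and vary its weights. The weight vectors may depend on the prior, but not on the class distributions. Our main result is that, for any fixed relative accuracy, a number of divergences logarithmic in the number of classes suffices. For equal priors, this order is necessary even if the values are combined nonlinearly. For equal priors and sufficiently many classes, we also identify the dependence on the accuracy, up to a logarithmic factor in the exponent. For two classes, we obtain the exact asymptotic constant.

Several tools are borrowed. Polynomials are produced by finite differences of a smooth function, as in neural network approximation [16]. Classes are merged by output codes [7], [9], and the logical OR is approximated by Chebyshev polynomials [15], [17]. The converses use the duality between approximation and moment matching (compare [3]), a volume argument of Danzer and Grünbaum [5], and the approximate rank of set disjointness [19], [22].

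## II. The Jensen–Shannon Bounds and Their Gap

Let $p=(p_1,\ldots,p_n)$, $n\ge2$, be class distributions on a finite alphabet of arbitrary size. Let $\pi$ be a prior with positive entries. The Bayes probability of error is

$$P_e(p)=1-\sum_x\max_i\pi_ip_i(x).$$

Logarithms are natural, and $H$ is the Shannon entropy. For any probability vector $w$, put

$$JS_w(p)=H\Big(\sum_iw_ip_i\Big)-\sum_iw_iH(p_i),\qquad U_w(p)=H(w)-JS_w(p).$$

Theorems 6 and 7 of [14] then read

$$\frac{U_\pi^2}{4(n-1)(\ln2)^2}\le P_e\le\frac{U_\pi}{2\ln2}.\tag{2.1}$$

Let $W=(w^1,\ldots,w^k)$ be a list of weight vectors. We say that $W$ has *relative error* $\varepsilon$ if there are real coefficients $c_j$ such that

$$(1-\varepsilon)P_e(p)\le\sum_{j=1}^kc_jU_{w^j}(p)\le(1+\varepsilon)P_e(p)\tag{2.2}$$

for every $p$ on every alphabet. To cover nonlinear bounds as well, define the *gap*

$$G(\pi;W)=\sup\{P_e(p)-P_e(p'):\ JS_w(p)=JS_w(p')\text{ for all }w\in W\}.$$

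This is the worst-case difference between the best upper and lower bounds that depend only on the $k$ divergences. Let $G_k(\pi)$ be its infimum over lists of length $k$. Since $P_e\le1-\max_i\pi_i$, inequality (2.2) implies

$$G(\pi;W)\le2\varepsilon\,(1-\max_i\pi_i).\tag{2.3}$$

## III. Combining Divergences with Different Weights

Let $\Delta_n$ be the probability simplex, with vertices $\delta_i$. Write $\phi(z)=z\ln z$, with $\phi(0)=0$. For $q\in\Delta_n$ and a nonzero vector $u\ge0$, put

$$e(q)=1-\max_iq_i,\qquad h_u(q)=\phi(u\cdot q)-\sum_i\phi(u_iq_i).$$

Both functions vanish at the vertices, and

$$h_u(q)=\phi(u\cdot q)-\sum_iu_i\phi(q_i)-\sum_iq_i\phi(u_i).\tag{3.1}$$

Let $q(X)$ be the posterior vector under the prior $\pi$. Direct substitution gives

$$P_e=\mathbb E\,e(q(X)),\qquad \mathbb E\,h_u(q(X))=(\pi\cdot u)\,U_w,\quad w_i=\frac{\pi_iu_i}{\pi\cdot u}.\tag{3.2}$$

Thus (2.2) follows whenever a combination of $k$ functions $h_u$ is within $\varepsilon e(q)$ of $e(q)$ on $\Delta_n$.

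*Theorem 1:* Let $V\subset\mathbb R^n$ be finite, and let $Q$ be a linear combination of the functions $(v\cdot q)^r$, $v\in V$, $0\le r\le N$. If $|Q-e|\le\varepsilon e$ on $\Delta_n$, then for every $\varepsilon'>\varepsilon$ some list of at most $N|V|+1$ weight vectors has relative error $\varepsilon'$.

*Proof:* Since $Q$ vanishes at the vertices, it is a linear combination of the functions

$$Q_{v,r}(q)=(v\cdot q)^r-\sum_iq_iv_i^r,\qquad v\in V,\quad 2\le r\le N.$$

For small $\tau>0$, consider

$$\tau^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj h_{\mathbf 1+j\tau v}(q).\tag{3.3}$$

The middle term of (3.1) is affine in $j$, so it cancels in (3.3). As $\tau\to0$, the remaining terms converge to $\phi^{(r)}(1)Q_{v,r}$, uniformly together with their first derivatives. Here $\phi^{(r)}(1)=(-1)^r(r-2)!\ne0$.

Hence some combination of the functions $h_{\mathbf1+j\tau v}$, $0\le j\le N$, differs from $Q$ by a function $D$ with arbitrarily small gradient. Since $D$ vanishes at the vertices,

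$$|D(q)|\le\|\nabla D\|_\infty\min_i\|q-\delta_i\|_1=2\|\nabla D\|_\infty\,e(q).$$

The result follows from (3.2). □

Conversely, a small gap forces a good linear approximation.

*Theorem 2:* Suppose $G(\pi;W)<\gamma$, and put $u^j_i=w^j_i/\pi_i$. There are a vector $b\ge0$ with $2\pi\cdot b\le\gamma$ and a function

$$f(q)=\sum_{j=1}^kc_j\phi(u^j\cdot q)+\sum_{i=1}^na_i\phi(q_i)+\lambda\cdot q\tag{3.4}$$

such that $|f(q)-e(q)|\le b\cdot q$ on $\Delta_n$. The function (3.4) is positively homogeneous of degree one on the nonnegative orthant.

*Proof:* Every finitely supported probability measure $\mu$ on $\Delta_n$ with mean $\pi$ is the law of a posterior vector. Indeed, for atoms $q^x$ of mass $\mu_x$, take $p_i(x)=\mu_xq^x_i/\pi_i$.

Let $\mathcal K$ be the set of vectors $\int(e,h_{u^1},\ldots,h_{u^k})\,d\mu$ obtained from these measures. It is convex and compact, being a section of the convex hull of a compact set. By hypothesis, $(\gamma,0,\ldots,0)\notin\mathcal K-\mathcal K$.

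Separate this point strictly from $\mathcal K-\mathcal K$. The first coefficient of the separating functional is positive, because $0\in\mathcal K-\mathcal K$. After normalization, we obtain $g=e-\sum_jc_jh_{u^j}$ with

$$\max_\mu\int g\,d\mu-\min_\mu\int g\,d\mu<\gamma.$$

The two extrema are the concave and convex envelopes of $g$ at the interior point $\pi$. Supporting hyperplanes therefore give vectors $\alpha,\alpha'$ such that

$$\alpha'\cdot q\le g(q)\le\alpha\cdot q\ \text{ on }\Delta_n,\qquad(\alpha-\alpha')\cdot\pi<\gamma.$$

Take $b=(\alpha-\alpha')/2$, which is nonnegative by evaluation at the vertices, and

$$f(q)=\sum_jc_jh_{u^j}(q)+\tfrac12(\alpha+\alpha')\cdot q.$$

Each $h_u$ is homogeneous, and (3.1) gives the form (3.4). □

## IV. The Two-Class Problem

Write $q=((1+x)/2,(1-x)/2)$, so that $e=(1-|x|)/2$.

Three divergences already give bounds with a constant ratio. For equal priors, let

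$$D=2U_{(1/2,1/2)}-U_{(3/4,1/4)}-U_{(1/4,3/4)}.$$

By (3.1) and (3.2), $D=\mathbb E[\psi(1/2)-\psi(x/2)]$, where $\psi(z)=\phi(1+z)+\phi(1-z)$. The integrand is even and concave. On $[0,1]$ it lies between its chord and its tangent at $1$, which gives

$$\frac{D}{\ln3}\le P_e\le\frac{D}{\ln(27/16)}.\tag{4.1}$$

These bounds differ by a factor smaller than $2.1$.

Let $d_m$ be the least uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $m$. Bernstein [2] proved that $md_m$ converges to a constant $\beta$, whose value is $0.280169\ldots$ [23].

*Theorem 3:* Fix a prior $\pi$ on two classes. As $k\to\infty$, there are lists of $k$ weight vectors with relative error $(\beta+o(1))/k$, and

$$G_k(\pi)=\frac{2\beta\min(\pi_1,\pi_2)+o(1)}{k}.\tag{4.2}$$

In particular, by (2.3), the constant $\beta$ in the relative error is optimal.

*Proof:* Let $A_m$ be a best approximant of degree at most $m$ to $|x|$. Fix an integer $s\ge2$ and put $\chi=(1-x^2)^s$. Then

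$$0\le\chi\le(1-|x|)\,e^{|x|-(s-1)x^2}\le\kappa_s(1-|x|),\qquad\kappa_s=e^{1/(4s-4)}.$$

The function $g=|x|(1-\chi)$ has a Lipschitz second derivative. By Jackson's theorem [6], $g'$ is within $O(m^{-2})$ of a polynomial of degree $m$. Integrate this polynomial and add an affine function to match $g$ at $\pm1$. The result is a polynomial $B_m$ with

$$|B_m-g|\le O(m^{-2})(1-|x|).$$

The polynomial $Q=(1-A_m\chi-B_m)/2$ has degree at most $m+2s$ and satisfies

$$|Q-e|\le\big(\kappa_sd_m+O(m^{-2})\big)e.$$

Apply Theorem 1 with $V=\{(1,-1)\}$ and $k=m+2s+1$. Letting $m\to\infty$ and then $s\to\infty$ proves the first assertion. By (2.3), it also proves the upper bound in (4.2).

For the lower bound, write $\pi_*=\min(\pi_1,\pi_2)$ and suppose $G(\pi;W)<\gamma\le1$. Take $f$ and $b$ from Theorem 2, and put $F=1-2f$. Since $b\ge0$,

$$\big|F(x)-|x|\big|\le(1+|x|)(b_1+b_2)\le(1+|x|)\frac{\gamma}{2\pi_*}.\tag{4.3}$$

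By (3.4), $F''$ is rational and vanishes at infinity. It has at most $K=k+2$ poles, all simple, real, and outside $(-1,1)$. Fix $\eta>0$. Theorem 8 in the Appendix gives constants $r$ and $C$, depending only on $\eta$ and $\pi$, such that

$$|F''(z)|\le CK^4e^{(1+\eta)K|\operatorname{Im}z|},\qquad|z|\le r.$$

Choose $\sigma>0$ with $\sinh\sigma\le(1+\eta)\sigma$, and then $0<\rho\le\eta$ with $\rho\cosh\sigma\le r$. On the ellipse with foci $\pm\rho$ and semiminor axis $\rho\sinh\sigma$, we have

$$|F''|\le M:=CK^4e^{(1+\eta)^2K\rho\sigma}.$$

The Chebyshev series of $F''$ on $[-\rho,\rho]$, truncated at degree $m$, has error at most $2Me^{-m\sigma}/(e^\sigma-1)$ [6]. For $m=\lceil(1+\eta)^3K\rho\rceil$, this error is exponentially small in $k$, uniformly in $W$.

Integrating twice and using (4.3), we obtain

$$\rho\,d_{m+2}\le(1+\eta)\frac{\gamma}{2\pi_*}+o(1/k).$$

Consequently $\liminf_k kG_k(\pi)\ge2\beta\pi_*/(1+\eta)^4$. Let $\eta\to0$. □

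## V. The Multiclass Problem

We now give the general bounds. In this section, $C$, $c$, and the constants implicit in $O(\cdot)$ are absolute.

*Theorem 4:* For every $n\ge2$, every prior $\pi$, and every $0<\varepsilon<1$, there are

$$k\le\exp\big(C\varepsilon^{-1/2}\ln(2/\varepsilon)\big)\ln n\tag{5.1}$$

weight vectors $w^j$ and coefficients $c_j$ such that, for all class distributions,

$$\frac{\sum_jc_j\big(H(w^j)-JS_{w^j}\big)}{1+\varepsilon}\le P_e\le\frac{\sum_jc_j\big(H(w^j)-JS_{w^j}\big)}{1-\varepsilon}.\tag{5.2}$$

*Proof:* Put

$$\eta=\varepsilon^2/64,\qquad B=\lceil2/\eta\rceil,\qquad L=\lceil12\eta^{-1}\ln n\rceil.$$

Choose maps $\sigma_1,\ldots,\sigma_L:\{1,\ldots,n\}\to\{1,\ldots,B\}$ independently and uniformly. By the Chernoff bound, two given classes collide under more than $\eta L$ maps with probability at most $e^{-\eta L/6}\le n^{-2}$. We may therefore fix the maps so that every pair collides at most $\eta L$ times.

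Let $\sigma_lq\in\Delta_B$ be the vector obtained by summing $q$ over the fibers of $\sigma_l$. We claim that

$$0\le e(q)-\frac1L\sum_le(\sigma_lq)\le2\sqrt\eta\,e(q).\tag{5.3}$$

The left inequality holds because merging cannot decrease the largest mass. For the right inequality, suppose first that some $q_i\ge1/2$. The fiber containing $i$ is then a heaviest one. The average mass of its other members is at most $\eta e(q)$, as required.

Otherwise $e(q)>1/2$. Let $r_l$ be the mass of a heaviest fiber of $\sigma_l$ minus the mass of its largest member. Then

$$e(q)-e(\sigma_lq)\le r_l,\qquad r_l^2\le\sum_{i\ne i':\ \sigma_l(i)=\sigma_l(i')}q_iq_{i'}.$$

The last sum has average at most $\eta$ over $l$. Hence the average of $r_l$ is at most $\sqrt\eta\le2\sqrt\eta\,e(q)$, proving (5.3).

Next take $t=\lceil\sqrt{8/\varepsilon}\rceil$ and $N=\lceil256/\varepsilon^2\rceil$. Theorem 7 in the Appendix gives a polynomial $Q$ on $\Delta_B$ with $|Q-e|\le\varepsilon e/2$. It is a sum of polynomials of degree at most $N$, each involving at most $t+1$ coordinates. By (5.3),

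$$\bar Q(q)=\frac1L\sum_lQ(\sigma_lq)\quad\text{satisfies}\quad|\bar Q-e|\le\tfrac34\varepsilon e.$$

Every polynomial of degree at most $N$ in $d$ variables $y$ is a combination of the powers $(z\cdot y)^r$, with $z\in\{0,\ldots,N\}^d$ and $r\le N$. Indeed, a linear functional on forms of degree $r$ that annihilates these powers defines a polynomial in $z$ of degree at most $N$ vanishing on the grid, and is therefore zero.

Thus Theorem 1 applies to $\bar Q$. The set $V$ consists of the vectors $v_i=z_{\sigma_l(i)}$, where $l\le L$ and $z\in\{0,\ldots,N\}^B$ has at most $t+1$ nonzero entries. The number of weight vectors is at most

$$N|V|+1\le NL\,\big(B(N+1)\big)^{t+1}+1,$$

which gives (5.1). □

The factor $\ln n$ cannot be reduced.

*Theorem 5:* For the uniform prior on $n\ge3$ classes and every $k\ge1$,

$$G_k(\pi)\ge1-2n^{-1/(2k+2)}-C\,\frac{\ln\ln n}{\ln n}.\tag{5.4}$$

*Proof:* Write $\ell=\ln n$. We may assume that $n$ is large and $k\le\ell$, since otherwise the right side is negative for a suitable $C$.

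Let $G(\pi;W)<\gamma\le2$, and take $f$ and $b$ from Theorem 2. By Markov's inequality, the set $T_0=\{i:b_i\le\gamma/2+1/\ell\}$ has at least $n/(2\ell)$ elements. Define

$$z_i=(u_i^1,\ldots,u_i^k,\lambda_i)\in\mathbb R^{k+1},\qquad\Phi(q)=\sum_ia_i\phi(q_i).$$

Call probability vectors $q,q'$ on $T_0$ *matched* if $\sum_iq_iz_i=\sum_iq'_iz_i$. For a matched pair, (3.4) gives

$$\big|e(q)-e(q')-\Phi(q)+\Phi(q')\big|\le\gamma+2/\ell.\tag{5.5}$$

In particular, $|\Phi(q)-\Phi(q')|\le4$.

We first show that most coefficients $a_i$ on $T_0$ are small. Suppose that $r=\lceil\sqrt n\rceil$ of them have the same sign and absolute value greater than $12/\ell$. Let $\bar a>12/\ell$ be the harmonic mean of these absolute values, and put $q_i=\bar a/(r|a_i|)$ on the corresponding classes.

By Carathéodory's theorem, there is a matched $q'$ supported on at most $k+4$ of these classes, with the same values of $\sum_i|a_i|q_i$ and $\sum_i\phi(|a_i|)q_i$. The probability vector $\nu_i=|a_i|q_i/\bar a$ is uniform on $r$ points, while $\nu_i'=|a_i|q'_i/\bar a$ has at most $k+4$ atoms. The identity

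$$\sum_i|a_i|\phi(q_i)=\phi(\bar a)-\bar aH(\nu)-\sum_i\phi(|a_i|)q_i,$$

and the same identity for $q'$, give

$$|\Phi(q)-\Phi(q')|\ge\bar a\ln\frac r{k+4}>\frac{12}{\ell}\cdot\frac\ell3=4.$$

This is a contradiction. Hence $T=\{i\in T_0:|a_i|\le12/\ell\}$ has at least $n/(2\ell)-2\sqrt n\ge n/(3\ell)$ elements.

We next find a matched pair with very different errors. Let $Z$ be the convex hull of $\{z_i:i\in T\}$, and put

$$\theta=n^{-1/(2k+2)},\qquad m=\lceil\ell\rceil.$$

Each set $(1-\theta)z_i+\theta Z$, $i\in T$, lies in $Z$. Measured in the affine hull of $Z$, it occupies a fraction at least $\theta^{k+1}=n^{-1/2}$ of the volume. Since $|T|n^{-1/2}\ge m$, some point belongs to $m$ of these sets. This is also true if $Z$ is a single point.

We obtain $m$ mutually matched vectors $(1-\theta)\delta_i+\theta y^i$, with distinct indices $i\in T$. By Carathéodory's theorem, each $y^i$ can be supported on at most $k+2$ classes of $T$. Let $q$ be one of these vectors and let $q'$ be their average. Then

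$$e(q)\le\theta,\qquad e(q')\ge1-\theta-1/m.$$

Both vectors have at most $m(k+3)$ atoms, so

$$|\Phi(q)|,\ |\Phi(q')|\le\frac{12}{\ell}\ln\big(m(k+3)\big)=O\Big(\frac{\ln\ell}{\ell}\Big).$$

Substitution in (5.5) gives $\gamma\ge1-2\theta-O(\ell^{-1}\ln\ell)$, proving (5.4). □

Theorems 4 and 5 show that, for equal priors and every fixed $0<\varepsilon<1$, the least $k$ with $G_k(\pi)\le\varepsilon$ has order exactly $\ln n$ as $n\to\infty$.

We turn to the dependence on $\varepsilon$. The *disjointness matrix* is indexed by pairs of subsets $I,J\subseteq\{1,\ldots,s\}$. Its entry is $1$ if $I\cap J=\emptyset$ and $0$ otherwise. We use the following result of Razborov [19]; see also Sherstov [22]. There is an absolute constant $c_0>0$ such that, for all large $s$, every real matrix within $1/10$ of the disjointness matrix in each entry has rank at least $2^{c_0\sqrt s}$.

*Theorem 6:* There are absolute constants $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, the prior is uniform on $n\ge1/\varepsilon$ classes, and $G_k(\pi)<\varepsilon$, then

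$$k\ge\exp(c\,\varepsilon^{-1/2}).\tag{5.6}$$

*Proof:* Let $r<1$ be the radius in Theorem 8 for $\eta=1$. Put $t_0=r/2$ and $s=\lfloor t_0/(80\varepsilon)\rfloor$.

Apply Theorem 2 with $\gamma=\varepsilon$. At least $n/2\ge s$ classes have $b_i\le\varepsilon$. Keep $s$ of them and set the other coordinates to zero. By homogeneity, the function $M(q)=\sum_iq_i-f(q)$ satisfies

$$\big|M(q)-\max_iq_i\big|\le\varepsilon\sum_iq_i,\qquad q\in[0,\infty)^s.\tag{5.7}$$

For subsets $I,J$, put

$$y=\tfrac12(\mathbf1_I+\mathbf1_J),\qquad F(t)=M(\mathbf1+ty).$$

On $[-1,1]$, inequality (5.7) gives $|F|\le3$. By (3.4), $F''$ is rational and vanishes at infinity. It has at most $K=k+s$ poles, all simple and in $(-\infty,-1]$. Theorem 8 therefore gives $|F''(z)|\le e^{O(K)}$ for $|z|\le r$.

By Cauchy's estimates, there is a degree $T=O(K)$, independent of $I$ and $J$, for which the Taylor polynomial of $F$ at zero approximates $F(t_0)$ within $t_0/40$. Denote its value at $t_0$ by $M_{IJ}$.

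Each nonlinear term of (3.4) contributes to $M_{IJ}$ a fixed polynomial of degree at most $T$ in a quantity $u\cdot\mathbf1_I+u\cdot\mathbf1_J$. Such a contribution is a matrix of rank at most $T+1$, whatever the size of its coefficients. Including the linear term, we find that $(M_{IJ})$ has rank at most $(K+1)(T+1)=O(K^2)$.

On the other hand, (5.7) gives

$$\big|M_{IJ}-1-t_0\max_iy_i\big|\le2s\varepsilon+t_0/40\le t_0/20.$$

The maximum of $y$ is $1$ if $I$ and $J$ intersect, and $1/2$ if they are disjoint and not both empty. Thus the matrix

$$\frac2{t_0}\,(1+t_0-M_{IJ})$$

is within $1/10$ of the disjointness matrix, except at $I=J=\emptyset$. Correcting this entry increases the rank by at most one. Hence $C(k+s)^2\ge2^{c_0\sqrt s}$, which implies (5.6) for sufficiently small $\varepsilon_0$. □

## VI. Conclusion

The freedom to choose the weights of the Jensen–Shannon divergence is enough to determine the Bayes error to any relative accuracy. For fixed accuracy, order $\ln n$ weight vectors suffice for every prior and are necessary for equal priors. For two classes, the optimal rate is governed by Bernstein's constant.

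Some questions remain open. The exponents in (5.1) and (5.6) differ by a factor of order $\ln(1/\varepsilon)$. The two multiclass converses are proved separately, and we have not shown that their lower bounds multiply. The exact rate for a fixed $n\ge3$ is not determined. Finally, the finite differences (3.3) have large coefficients, and we make no claim about their stability when the divergences are estimated from data.

## Appendix

*Theorem 7:* Let $B\ge2$, $t\ge1$, and $N\ge16$ be integers. There is a polynomial $Q$ on $\Delta_B$ such that

$$|Q(y)-e(y)|\le\Big(\frac2{t^2}+\frac4{\sqrt N}\Big)e(y).\tag{A.1}$$

It is a sum of polynomials of degree at most $N$, each involving at most $t+1$ coordinates.

*Proof:* Draw $N$ independent labels from $y$. Let $N_b$ be the count of label $b$, and put $\hat y_b=N_b/N$. We first show that

$$0\le e(y)-\mathbb E\,e(\hat y)\le4e(y)/\sqrt N.\tag{A.2}$$

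The left inequality is Jensen's. If $\max_by_b\le3/4$, the difference is at most

$$\mathbb E\|\hat y-y\|_2\le N^{-1/2}\le4e(y)/\sqrt N.$$

If some $y_b>3/4$, the difference equals $\mathbb E(\max_{b'}\hat y_{b'}-\hat y_b)$. By Chebyshev's inequality, this is at most

$$\Pr(\hat y_b<1/2)\le16e(y)/N\le4e(y)/\sqrt N.$$

For an integer $1\le j\le N/2$, let $S_j$ be the number of labels with $N_b\ge j$. Then $S_j\le M_j:=N/j$. With $T_t$ the Chebyshev polynomial of degree $t$, define

$$A_j(S)=1-T_t\Big(\frac{M_j+1-2S}{M_j-1}\Big)\Big/\,T_t\Big(\frac{M_j+1}{M_j-1}\Big).$$

We have $A_j(0)=0$. The denominator is at least

$$\frac12\Big(\frac{\sqrt{M_j}+1}{\sqrt{M_j}-1}\Big)^t\ge\frac12e^{2t\sqrt{j/N}}.$$

Consequently $|A_j(S)-1|\le2e^{-2t\sqrt{j/N}}$ for $1\le S\le M_j$.

Let $\xi_b$ be the indicator of $N_b>N/2$, and set

$$Y=\sum_b\xi_b\hat y_b+\Big(1-\sum_b\xi_b\Big)\frac1N\sum_{1\le j\le N/2}A_j(S_j).$$

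If some label has a strict majority, then $Y=\max_b\hat y_b$. Otherwise $e(\hat y)\ge1/2$, and $\max_bN_b$ is the number of indices $j\le N/2$ with $S_j\ge1$. In that case,

$$\big|Y-\max_b\hat y_b\big|\le\frac2N\sum_{j\ge1}e^{-2t\sqrt{j/N}}\le2\int_0^\infty e^{-2t\sqrt x}\,dx=\frac1{t^2}.$$

In both cases, $|1-Y-e(\hat y)|\le2e(\hat y)/t^2$. Together with (A.2), this proves (A.1) for $Q(y)=1-\mathbb EY$.

Expanding the polynomials $A_j$ writes $Y$ as a sum of functions of at most $t+1$ counts each. The joint law of those counts is multinomial, with probabilities that are polynomials of degree at most $N$ in the corresponding coordinates of $y$. Thus $Q$ has the stated form. □

The last result is a local form of the Bernstein–Walsh inequality [24].

*Theorem 8:* For every $\eta>0$ there are constants $0<r<1$ and $C$ with the following property. Let $F$ be real on $(-1,1)$, with $|F|\le1$. Suppose $R=F''$ is rational and bounded at infinity. Suppose also that $R$ has at most $K$ poles, where $K\ge1$, counted with multiplicity, all real and outside $(-1,1)$. Then

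$$|R(z)|\le CK^4e^{(1+\eta)K|\operatorname{Im}z|},\qquad|z|\le r.\tag{A.3}$$

*Proof:* Choose $\theta<1$ with $1/\theta<1+\eta$, and let $M=\max_{[-\theta,\theta]}|R|$. Constants in this proof depend only on $\eta$.

The map $z=\theta(\zeta+\zeta^{-1})/2$ takes the unit disk conformally onto the complement of $[-\theta,\theta]$ in the extended plane. The poles of $R$ correspond to real points $\alpha_j$ with $|\alpha_j|\le\alpha_0<1$, where $\alpha_0$ depends only on $\theta$. Apply the maximum principle to $R(z(\zeta))\prod_j(\zeta-\alpha_j)/(1-\alpha_j\zeta)$. Since

$$|1-\alpha\zeta|^2-|\zeta-\alpha|^2=(1-\alpha^2)(1-|\zeta|^2)$$

for real $\alpha$, we obtain

$$|R(z)|\le M\prod_j\Big|\frac{1-\alpha_j\zeta}{\zeta-\alpha_j}\Big|\le M\exp\Big(\sum_j\frac{1-|\zeta|^2}{2|\zeta-\alpha_j|^2}\Big).\tag{A.4}$$

We first bound $M$. By (A.4), the function $R(\theta\cos\omega)$ is bounded by $C_1M$ in the strip $|\operatorname{Im}\omega|\le(1-\alpha_0)/(2K)$. Cauchy's estimate bounds its derivative on the real axis by $C_2KM$.

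It therefore has constant sign and absolute value at least $M/2$ on a subinterval of $[0,\pi]$ of length $c_1/K$. The image of this subinterval under $\theta\cos\omega$ is an interval $[x-\delta,x+\delta]$ with $\delta\ge c_2/K^2$. Hence

$$M\delta^2/2\le|F(x+\delta)-2F(x)+F(x-\delta)|\le4,$$

and $M\le CK^4$.

Finally,

$$|\zeta-\alpha_j|\ge|\operatorname{Im}\zeta|,\qquad|\operatorname{Im}z|=\frac{\theta(1-|\zeta|^2)|\operatorname{Im}\zeta|}{2|\zeta|^2}.$$

The exponent in (A.4) is thus at most

$$K|\operatorname{Im}z|\,\frac{|\zeta|^2}{\theta|\operatorname{Im}\zeta|^3}.$$

As $z\to0$, the point $\zeta$ approaches $\{i,-i\}$, and the last fraction tends to $1/\theta<1+\eta$. A sufficiently small $r<\theta$ gives (A.3). □
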